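# The Optimal Variational Bound of Fixed-Variance Diffusion Models Is a Rényi Entropy, and Analytic-DPM Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic-DPM gives the best reverse mean, variance and trajectory of a diffusion probabilistic model (DPM) with a prescribed linear forward process. It leaves open how good an $N$-step model can be when the forward process is learned as well. We answer this question for state-independent variances and arbitrary forward and reverse means. In dimension $d$, the optimal variational bound is the Rényi entropy of the data of order $D/(D+2)$, where $D=(N+1)d$, up to a logarithmic term and a unit change of $D$. We then show that, on data with a wide range of scales, Analytic-DPM is minimax optimal among all such models, with the sharp constant. In high dimension, learning the full reverse covariance does not improve this constant either, although the two kinds of learning together remove the gap entirely. Away from the worst case, a learned forward process attains KL divergence $3/(2N)$ on every log-concave distribution in every dimension.

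## 1 Introduction

A DPM is a pair of Gaussian chains (Sohl-Dickstein et al., 2015; Ho et al., 2020). Its variational bound exceeds the entropy of the data by the KL divergence between the chains, and this gap is large when there are few steps. Bao et al. (2022a) minimize it in closed form over the reverse means and scalar variances, and then over the trajectory.

Much other work attacks the same gap, either by learning the reverse covariance or by learning the forward process. The limits of the second approach are unclear. With an arbitrary network as the forward mean, Tweedie's formula no longer relates the latents to the data, and there need be no SDE to discretize. One might expect sufficiently large networks to close the gap in a few steps.

We show that they cannot, and we compute what remains. Gaussian noise of fixed variance changes every Rényi entropy by a known amount, whatever its mean. A fixed-variance model must therefore pay for the variation of $\log q(x_0)$ across samples, and each step can absorb only part of that variation. A packing construction shows that there is essentially no other obstruction (Theorem 1).

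This formula lets us compare Analytic-DPM with every learned forward process at once, and their worst cases agree to leading order (Theorem 2). We also identify the data on which the optimal gap of a Markov model is zero. On all other data it is at least of order $1/N$ (Theorem 3).

## 2 Background

The data have a density $q$ on $\mathbb R^d$ with finite second moment and finite entropy. We write $\ell=-\log q(x_0)$, $h=\mathbb E\ell$ and $a=d/2$. For a forward process $q(x_{1:N}|x_0)$ and a reverse process $p(x_{0:N})$ with $N\ge1$,
$$L_{\rm vb}=\mathbb E_q\log\frac{q(x_{1:N}|x_0)}{p(x_{0:N})}=h+\mathrm{KL}\big(q(x_{0:N})\,\|\,p(x_{0:N})\big).$$

A **fixed-variance DPM** has prior $p(x_N)=\mathcal N(0,I)$ and transitions
$$q(x_n|x_{n-1})=\mathcal N(f_n(x_{n-1}),\lambda_n^2I),\qquad p(x_{n-1}|x_n)=\mathcal N(\mu_n(x_n),\sigma_n^2I).\tag{1}$$
The means are arbitrary measurable maps, and $\lambda_n,\sigma_n>0$ are constants. Let $L_N^*(q)$ be the infimum of $L_{\rm vb}$ over these models, and let $G_N(q)=L_N^*(q)-h$ be the optimal KL.

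The DDPM forward process has $f_n(x)=\sqrt{1-\beta_n}\,x$ and $\lambda_n^2=\beta_n$. For this process, Bao et al. (2022a) show that the optimal $\mu_n$ is the conditional mean and that
$$\sigma_n^{*2}=\frac{\beta_n}{1-\beta_n}\Big(1-\frac{\beta_n}{d}\,\mathbb E\|\nabla\log q_n(x_n)\|^2\Big),$$
where $q_n$ is the density of $x_n$. By Analytic-DPM we mean this optimum, with exact scores and freely chosen noise levels.

Our lower bounds cover a larger class. In a **fixed-volume DPM**, each process is a product of Gaussian conditionals, generated in some fixed order. Each mean and covariance may depend on all earlier variables, but each covariance has constant determinant. This includes the non-Markov processes of Song et al. (2021) with positive noise, and their nonlinear versions. We call such a model *Markov* if its dependence structure is that of (1).

For real $K>0$, the Rényi entropy of order $K/(K+2)$ of a density $f$ is
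$$R_K(f)=\frac{K+2}{2}\log\int f^{K/(K+2)}.$$
In terms of $\ell$,
$$R_K(q)-h=\frac1\theta\log\mathbb E\,e^{\theta(\ell-h)},\qquad\theta=\frac2{K+2}.\tag{2}$$

## 3 Analytic Form of the Optimal Variational Bound

Let $D=(N+1)d$ be the dimension of the whole trajectory.

**Theorem 1.** *(Rényi representation of the optimal bound, proof in Appendix A.2)*

*(a) For every fixed-volume DPM and every $k>0$,*
$$L_{\rm vb}\ge R_{D+k}(q)-\frac12\log\Big(1+\frac Dk\Big)-\frac1{6k}.\tag{3}$$
*If the model is Markov, $D/k$ may be replaced by $4d/k$.*

*(b) Conversely,*
$$L_N^*(q)\le\min\Big\{R_D(q)+\frac12\log(\pi d)+\frac1{6d},\ \ R_{D-d}(q)+\frac1{2N}\Big\}.\tag{4}$$

Taking $k=1$ gives, with no smoothness assumption on the data,
$$R_{D+1}(q)-\tfrac12\log(D+1)-\tfrac16\ \le\ L_N^*(q)\ \le\ R_D(q)+\tfrac12\log(\pi d)+\tfrac16.\tag{5}$$
The optimum over all fixed-volume DPMs lies in the same interval. At this precision, neither memory nor the shape of the covariances helps.

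The proof has three ingredients.

- The forward process adds a known amount to $R_K$ (Lemma 2).
- The reverse loss is a second moment, which bounds $R_K$ once $K$ exceeds the dimension (Lemma 1). This determines the order $D/(D+2)$.
- A Markov chain can cut the data space into small cubes, dilate each cube by its own factor at each step, and pack the results under the prior (Lemmas 3 and 4). The best factors give (4).

### 3.1 Consequences in High Dimension

**Corollary 1.** *(Exact gap per dimension) Fix $N$ and let $d\to\infty$. Suppose that $(\ell-h)/d$ converges in law to $S$, and that $\mathbb Ee^{c|\ell-h|/d}$ stays bounded for some $c>2/(N+1)$. Then*
$$\frac{G_N(q)}d\longrightarrow\frac{N+1}2\log\mathbb E\exp\Big(\frac{2S}{N+1}\Big).$$

This follows from (2), (5) and uniform integrability. The unavoidable loss in bits per dimension is thus determined by the histogram of the true bits per dimension of individual samples.

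**Corollary 2.** *(A dimension-free gap) If $q$ is log-concave, then $G_N(q)\le 3/(2N)$.*

Indeed, for log-concave $q$ and $0<\theta<1$, Fradelizi et al. (2016, Theorem 4.1) prove that $\log\mathbb Ee^{\theta(\ell-h)}\le d(-\theta-\log(1-\theta))$. The right side is at most $d\theta^2/(2(1-\theta))$. Hence $R_{Nd}(q)-h\le1/N$, and (4) applies. By contrast, with a given schedule, the KL of Analytic-DPM on i.i.d. coordinates is proportional to $d$.

## 4 Minimax Optimality of Analytic-DPM

For $0<s<1$, let $\mathcal Q_s$ be the set of laws of $x_0=U+sZ$, where $Z\sim\mathcal N(0,I)$ is independent of $U$ and $\mathbb E\|U\|^2\le(1-s^2)d$. These are normalized data observed at resolution $s$. Put $\Lambda=\log(1/s^2)$.

For a family of $N$-step models, define $W=\sup_{q\in\mathcal Q_s}\inf\mathrm{KL}$, where the infimum is over the family. The model may therefore be tailored to $q$. We compare four families.

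| | Constant scalar reverse variances | Arbitrary state-dependent reverse covariances |
|---|---|---|
| DDPM forward process, any schedule | $W^{\rm A}$ (Analytic-DPM) | $W^{\rm cov}$ |
| Any forward process in (1) | $W^{\rm fwd}=\sup_qG_N(q)$ | $W^{\rm both}$ |

Let $\psi_w(\delta)=\log(1-w+we^\delta)-w\delta$, and define
$$\Psi(\delta)=\max_{0\le w\le1}\psi_w(\delta)=\log\frac{e^\delta-1}{\delta}+\frac\delta{e^\delta-1}-1,\qquad\Phi(N,\Lambda)=\frac N2\,\Psi\Big(\frac\Lambda N\Big).$$
The maximizer is $w=1/\delta-1/(e^\delta-1)\in(0,\frac12]$. We have $\Psi(\delta)\sim\delta^2/8$ at zero and $\Psi(\delta)\sim\delta$ at infinity.

**Theorem 2.** *(The minimax KL, proof in Appendix A.3)*

*(a) As $s\to0$, uniformly over all $d$ and $N$,*
$$W^{\rm A}=(1+o(1))\,d\,\Phi(N,\Lambda),\qquad W^{\rm fwd}=(1+o(1))\,d\,\Phi(N,\Lambda).$$
*The same formula holds for the family of all fixed-volume DPMs if, in addition, $d\,\Phi(N,\Lambda)\to\infty$.*

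*(b) We have $W^{\rm cov}\le W^{\rm A}$ and, for $s^2<1/2$,*
$$\liminf_{d\to\infty}W^{\rm cov}/d\ \ge\ \Phi(N+1,\Lambda-\log2).$$
*The right side is $(1+o(1))\Phi(N,\Lambda)$ as $s\to0$, uniformly in $N$.*

*(c) $W^{\rm both}=0$. One step with a state-dependent scalar reverse variance suffices.*

When $N\gg\Lambda\gg1$, the common value in (a) and (b) is $d\Lambda^2/(16N)$. Neither extension of Analytic-DPM, used alone, improves even the constant $1/16$.

The two extensions are defeated by different data. For learned forward processes, a mixture of two centered Gaussians is already a worst case. For learned covariances, we use a superposition code whose posterior covariance is nearly isotropic at every noise level.

## 5 Relationship between the Optimal KL and the Variance of the Log-Density

For fixed data and many steps, the relevant quantity is $V=\operatorname{Var}\ell$. Call $q$ *Gaussian-like* if $\ell$ has the law of $c+\|Z\|^2/2$ for some constant $c$. Volume-preserving invertible images of Gaussians are examples.

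**Theorem 3.** *(Zero or order $1/N$, proof in Appendix A.4) If $q$ is Gaussian-like, then $G_N(q)=0$ for all $N$. Otherwise there is $c_q>0$ such that, for every $N$, every Markov fixed-volume DPM has $\mathrm{KL}\ge c_q/(N+1)$. If $V<\infty$, then*
$$\Big(\sqrt{V/d}-\tfrac32\Big)_+^2\le\liminf_{N\to\infty}NG_N(q)\le\limsup_{N\to\infty}NG_N(q)\le\frac Vd+\frac12.$$

Thus $G_N\approx V/(Nd)$ for large $N$ when $V\gg d$. If bits per dimension vary by a constant across samples, then $V$ is of order $d^2$, and the familiar rate $d/N$ holds for the best Markov forward process too.

## 6 Related Work

**Reverse variances.** Nichol and Dhariwal (2021) and Bao et al. (2022b) learn state-dependent variances. Reeves and Pfister (2025) express the path KL through the I-MMSE identity, as we do in Lemma 5. They and Akhtar et al. (2026) obtain $O(N^{-2})$ with full covariances. The constants in those bounds grow with the dimension or the radius of the data, which is consistent with Theorem 2(b). All these works keep a linear forward process.

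**Learned forward processes.** Kingma et al. (2021) learn the schedule, while Zhang and Chen (2021) and Nielsen et al. (2024) learn nonlinear forward means. Brešar and Mijatović (2024) show that the Ornstein–Uhlenbeck process is hard to beat in mixing time, which is a different criterion.

**Limits of expressivity.** The closest result is that of Draxler et al. (2024). They identify the best volume-preserving flow, the analogue of $N=0$, by rearranging small cubes. Our construction combines that idea with the small-noise limit of Dai and Wipf (2019), and adds dilations. Dai and Wipf obtain asymptotically exact VAEs with state-dependent encoder covariances, and Theorem 2(c) is a variant of their result. Shekhovtsov et al. (2022) characterize exactly tight exponential-family VAEs. These works do not determine the optimal gap as a function of depth.

**Information theory.** Orders of the form $K/(K+2)$, and the tilted density used for (4), appear in Campbell (1965) and Zador (1982). Rényi converses for analog transmission build on Ziv and Zakai (1973); see Tridenski et al. (2015). Lemma 1 is the known moment–entropy inequality (Costa et al., 2003), written so that its errors telescope. Theorem 2(b) uses superposition codes, whose MMSE was studied by Bustin and Shamai (2013), and a standard soft-covering argument (Cuff, 2013).

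## 7 Conclusion

With fixed variances, the best variational bound of an $N$-step DPM is a Rényi entropy, and Analytic-DPM already attains its worst-case excess over the Shannon entropy to leading order. The lower bounds apply to networks of any size. The matching constructions use discontinuous means and very small noise, so they are existence results and not practical algorithms. The statements concern the variational bound and do not bound the marginal error or FID from below. The exact constant in Theorem 3 remains open.

## A Proofs and Derivations

Throughout, $\varphi$ is the standard Gaussian density and $\omega=\pi^a/\Gamma(a+1)$ is the volume of the unit ball of $\mathbb R^d$. Stirling's formula reads
$$\log\Gamma(x)=(x-\tfrac12)\log x-x+\tfrac12\log2\pi+\varrho(x),\qquad0<\varrho(x)<\tfrac1{12x}\quad(x>0).$$
We set $\vartheta(K)=\varrho(K/2)-\frac12\log K$.

### A.1 Lemmas

**Lemma 1.** *(A second moment bounds the Rényi entropy) Let $f$ be a density on $\mathbb R^m$ with $\int\|x\|^2f=mv<\infty$. For $K>m$,*
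$$R_K(f)\le\frac m2\log(2\pi ev)+\vartheta(K-m)-\vartheta(K).$$

*Proof.* Put $b=K/2$, $c=(K-m)v$ and $u(x)=1+\|x\|^2/c$. Hölder's inequality gives
$$\int f^{b/(b+1)}\le\Big(\int fu\Big)^{b/(b+1)}\Big(\int u^{-b}\Big)^{1/(b+1)}.$$
Here $\int fu=K/(K-m)$ and $\int u^{-b}=(\pi c)^{m/2}\Gamma(b-m/2)/\Gamma(b)$. Take logarithms, multiply by $b+1$, and substitute Stirling's formula. ∎

**Lemma 2.** *(Adjoining a Gaussian factor) Let $f(x,y)=f_0(x)\,\mathcal N(y|\mu(x),\Sigma(x))$, with $y\in\mathbb R^d$ and $\det\Sigma$ constant. Let $h_\Sigma$ be the entropy of the Gaussian factor and $c=h_\Sigma-a$. Then, for $K>0$ and $t\in\mathbb R$,*
$$R_K(f)\ge R_K(f_0)+h_\Sigma+\frac d{2(K+2)},\qquad\int f^{1-it}=e^{itc}(1-it)^{-a}\int f_0^{1-it}.$$

*Proof.* For $\operatorname{Re}z>0$, the integral of the $z$-th power of the Gaussian factor is $e^{(1-z)c}z^{-a}$, independently of $x$. Taking $z=1-it$ gives the identity. For the inequality, take $z=1-\theta$ with $\theta=2/(K+2)$, and use $-\log(1-\theta)\ge\theta+\theta^2/2$. ∎

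A *layout* is a finite Borel partition $\{A_i\}$ of $\mathbb R^d$, with numbers $r_i>0$ and vectors $b_i$, satisfying two conditions:

- The sets $r_i^NA_i+b_i$ are at positive distance from each other.
- All pieces are bounded except two, which have $r_i=1$ and lie on opposite sides of the hyperplane $x^{(1)}=0$.

For $x\in A_i$, write $\hat r(x)=r_i$ and $T(x)=r_i^Nx+b_i$. In the next two lemmas, functions on $\mathbb R^d$ are averaged under $q$.

**Lemma 3.** *(Packing) Let $r:\mathbb R^d\to(0,\infty)$ and $\tau:\mathbb R^d\to[0,\infty]$ be measurable, with $0<\mathbb E\tau<\infty$ and*
$$\int_{\{\tau\le t\}}r(x)^{Nd}\,dx\le\omega t^{a}\qquad\text{for all }t>0.\tag{6}$$
*Let $\phi(r)$ be either $r^{-2}$ or $\log r^{-2}$, and assume $\mathbb E|\phi(r)|<\infty$. For every $\varepsilon>0$, there is a layout with $\mathbb E\phi(\hat r)\le\mathbb E\phi(r)+\varepsilon$ and $\mathbb E\|T\|^2\le\mathbb E\tau+\varepsilon$.*

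*Proof.* Fix $\eta\in(0,1)$ and $t_*,r_*>1$. Let $E=\{\tau\le t_*,\ r_*^{-1}\le r\le r_*\}$. On $E$, round $r$ down to an integer power of $1+\eta$, and round $\tau$ up to a positive multiple of $\eta$. This splits $E$ into finitely many classes $E_j$ with values $(r_j,t_j)$, ordered so that $t_j$ is nondecreasing. By (6),
$$\sum_{i\le j}r_i^{Nd}|E_i|\le\omega t_j^a.$$

Take the dyadic grid of side $\delta$. Give a cube the label $j$ if $E_j$ fills at least a fraction $1/(1+\eta)$ of it. Labels are unique, and only finitely many cubes are labelled. We will give each cube with label $j$ its own *slot*, a cube of side $(1+\eta)r_j^N\delta$. Write the total volume of the slots with labels at most $j$ as $\omega\rho_j^d$, with $\rho_0=0$. Then $\rho_j\le(1+\eta)^2\sqrt{t_j}$.

Let $\nu=O(\delta)$ bound all slot diameters. The shell with radii $\rho_{j-1}+(2j-1)\nu$ and $\rho_j+(2j-1)\nu$ has volume at least $\omega(\rho_j^d-\rho_{j-1}^d)$. It therefore meets enough cells of a grid of side $(1+\eta)r_j^N\delta$ to supply all slots with label $j$. These cells lie between the radii $\rho_{j-1}+(2j-2)\nu$ and $\rho_j+2j\nu$, so slots with different labels have disjoint interiors.

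Dilate each cube with label $j$ by $r_j^N$ and center it in its slot. For small $\delta$, all slots lie strictly inside the radius $\rho_*=(1+\eta)^2\sqrt{t_*+\eta}+1$. Split the unlabelled region by the sign of $x^{(1)}$, and translate its two parts by $\pm\rho_*e_1$. The result is a layout with $\|T(x)\|\le\|x\|+\rho_*$.

Let $\delta\to0$. By Lebesgue's density theorem, almost every point of $E_j$ eventually has label $j$, and almost every point outside $E$ is eventually unlabelled. Since $\phi(\hat r)$ is bounded uniformly in $\delta$, the reverse Fatou lemma gives
$$\limsup\mathbb E\phi(\hat r)\le\mathbb E\big[\phi\big(r/(1+\eta)\big);E\big]+\phi(1)\,\mathbb P(E^c),$$
$$\limsup\mathbb E\|T\|^2\le(1+\eta)^4(\mathbb E\tau+\eta)+\mathbb E\big[(\|x_0\|+\rho_*)^2;E^c\big].$$
Send $r_*\to\infty$, then $t_*\to\infty$, then $\eta\to0$. The last term vanishes because $\rho_*^2=O(t_*)$ and $t_*\mathbb P(\tau>t_*)\to0$. ∎

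**Lemma 4.** *(From a packing to a DPM) Let $r,\tau$ satisfy (6), with $0<\mathbb E\tau<\infty$. Then*
$$L_N^*(q)\le Na\log\mathbb Er^{-2}+a\log(2\pi e\,\mathbb E\tau/d).\tag{7}$$
*Suppose that $N=1$, $\mathbb E|\log r|<\infty$, and $\sigma_1$ may depend on $x_1$. Then the infimum of $L_{\rm vb}$ obeys the same bound with $\mathbb E\log r^{-2}$ in place of $\log\mathbb Er^{-2}$.*

*Proof.* By Lemma 3, it suffices to prove the bounds for a layout, with $(\hat r,\|T\|^2)$ in place of $(r,\tau)$.

Put $b_{0,i}=0$ and $b_{N,i}=b_i$. For $0<n<N$, choose $b_{n,i}$ so that the sets $A_{n,i}=r_i^nA_i+b_{n,i}$ are at positive distance from each other. To do so, push the two unbounded pieces apart and place the others between them. Let $i_0(x)$ be the index of the piece containing $x$. For $1\le n\le N$, let $i_n(x)$ be the least index of a set $A_{n,i}$ nearest to $x$. Define
$$F_{n,i}(x)=b_{n,i}+r_i(x-b_{n-1,i}),\qquad f_n(x)=F_{n,i_{n-1}(x)}(x),\qquad\mu_n(x)=F_{n,i_n(x)}^{-1}(x),$$
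and run $x_n=f_n(x_{n-1})+\lambda\epsilon_n$ with independent standard Gaussian $\epsilon_n$.

For small $\lambda$, on the event $\max_n\|\epsilon_n\|\le\lambda^{-1/2}$, induction shows that $i_n(x_n)=i_0(x_0)$ for all $n$. On this event,
$$x_{n-1}-\mu_n(x_n)=-\lambda\epsilon_n/\hat r(x_0),\qquad x_N=T(x_0)+O(\sqrt\lambda).$$
The complementary event is independent of $x_0$ and has probability $O(e^{-1/(4\lambda)})$. All $\|x_n\|$ and $\|\mu_n(x_n)\|$ are at most $C(1+\|x_0\|+\sum_j\|\epsilon_j\|)$, so that event contributes $o(\lambda^2)$ to their second moments.

Set $\sigma_n^2=\mathbb E\|x_{n-1}-\mu_n(x_n)\|^2/d$, and use the prior $\mathcal N(0,vI)$ with $v=\mathbb E\|x_N\|^2/d$. Then
$$L_{\rm vb}=\sum_{n=1}^Na\log(\sigma_n^2/\lambda^2)+a\log(2\pi ev).$$
As $\lambda\to0$, we have $\sigma_n^2/\lambda^2\to\mathbb E\hat r^{-2}$ and $v\to\mathbb E\|T\|^2/d$. Rescaling $x_N$ makes the prior standard and leaves $L_{\rm vb}$ unchanged. This proves (7). For the second claim, use $\sigma_1(x_1)=\lambda/r_{i_1(x_1)}$ in the same computation. ∎

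For $q\in\mathcal Q_s$, put $P=1-s^2$ and $y_\gamma=U+B_{1/\gamma}$, where $B$ is an independent Brownian motion. We take $y_0$ to be constant. Define
$$A_\gamma=\operatorname{Cov}(U|y_\gamma),\qquad m(\gamma)=\mathbb E\operatorname{tr}A_\gamma/d,$$
and let $\mathcal I(\gamma)$ be the mutual information between $U$ and $y_\gamma$. The I-MMSE identity states that $\mathcal I(\gamma)=a\int_0^\gamma m$ (Guo et al., 2005).

A DDPM forward process can be written as $x_n=y_{\gamma_n}/\sqrt{P+1/\gamma_n}$, with $s^{-2}=\gamma_0>\dots>\gamma_N>0$. A schedule is thus a partition of $[0,s^{-2}]$ into $N+1$ intervals. The KL is a sum of one nonnegative term per interval, and the interval starting at $0$ corresponds to the prior.

**Lemma 5.** *(The cost of one DDPM step) For $0\le\gamma<\gamma'$, the least expected KL from $q(y_{\gamma'}|y_\gamma)$ to a Gaussian kernel is*
$$\mathcal K(\gamma,\gamma')=\tfrac12\mathbb E\log\det\big(I+(\gamma'-\gamma)A_\gamma\big)-\mathcal I(\gamma')+\mathcal I(\gamma).$$
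*With a constant scalar variance, the first term becomes $a\log(1+(\gamma'-\gamma)m(\gamma))$. Moreover, $\mathcal K(\gamma,\gamma')\ge\mathcal K(\gamma'',\gamma')$ for $\gamma<\gamma''<\gamma'$.*

*Proof.* Given $(U,y_\gamma)$, the vector $y_{\gamma'}$ is Gaussian with covariance $\kappa I$, where $\kappa=(\gamma'-\gamma)/\gamma'^2$. The coefficient of $U$ in its mean is $(\gamma'-\gamma)/\gamma'$. Hence
$$\operatorname{Cov}(y_{\gamma'}|y_\gamma)=\kappa\big(I+(\gamma'-\gamma)A_\gamma\big).\tag{8}$$
The conditional entropy of $y_{\gamma'}$ given $y_\gamma$ is $a\log(2\pi e\kappa)+\mathcal I(\gamma')-\mathcal I(\gamma)$. Moment matching gives both formulas.

For the last claim, condition on $y_\gamma$. Adjoin $y_{\gamma''}$ both to the true law of $y_{\gamma'}$ and to its Gaussian fit, using the same Brownian bridge kernel. This leaves the KL unchanged, and the second joint law is Gaussian. By the chain rule and the Markov property, the KL is at least the expected KL from $q(y_{\gamma'}|y_{\gamma''})$ to some Gaussian. ∎

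### A.2 Proof of Theorem 1

**General lower bound.** We may assume $L_{\rm vb}<\infty$. Let $Q$ be the joint forward density, and let $h_1,\dots,h_N$ be the entropies of its Gaussian factors. Then $L_{\rm vb}=-\mathbb E\log p-\sum_nh_n$. With $K=D+k$, Lemma 2 gives
$$R_K(Q)\ge R_K(q)+\sum_nh_n.$$

Let $\zeta\in\mathbb R^D$ collect the whitened residuals $\Sigma^{-1/2}(x-\mu)$ of the $N+1$ reverse factors, and let $C$ be the product of their constants $(\det\Sigma)^{1/2}$. The map $x_{0:N}\mapsto\zeta$ is a triangular measurable bijection. By Fubini's theorem, it divides Lebesgue measure by $C$. Thus the law of $\zeta$ under $Q$ has Rényi entropy $R_K(Q)-\log C$. Also $p=\varphi(\zeta)/C$.

Apply Lemma 1 to $\zeta$ and use $\log v\le v-1$. This gives
$$R_K(Q)\le-\mathbb E\log p+\vartheta(k)-\vartheta(D+k).$$
Since $\vartheta(k)-\vartheta(D+k)\le\frac12\log(1+D/k)+1/(6k)$, we obtain (3).

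**Markov lower bound.** Fix $n$ and $K>d$. Let $v(x_n)$ be the conditional second moment, per coordinate, of the whitened residual of $p(x_{n-1}|x_n)$. Let $\Sigma_n$ be the covariance of that kernel. Lemma 1 gives
$$R_K\big(q(x_{n-1}|x_n)\big)\le a\log(2\pi ev(x_n))+\tfrac12\log\det\Sigma_n+\vartheta(K-d)-\vartheta(K).$$
With $b=K/2$, Hölder's inequality gives
$$\int q_n^{\frac b{b+1}}v^{\frac a{b+1}}\le(\mathbb Ev)^{\frac a{b+1}}\Big(\int q_n^{\frac{b-a}{b-a+1}}\Big)^{\frac{b-a+1}{b+1}}.$$
Together these bound the Rényi entropy of $(x_{n-1},x_n)$ from above, and Lemma 2 bounds it from below. Using $\log\mathbb Ev\le\mathbb Ev-1$, we get
$$R_K(q_{n-1})+h_n+\frac d{2(K+2)}\le R_{K-d}(q_n)-\mathbb E\log p(x_{n-1}|x_n)+\vartheta(K-d)-\vartheta(K).$$

Sum this over $n=1,\dots,N$, with $K=k+(N+2-n)d$. For the last marginal, Lemma 1 gives $R_{k+d}(q_N)\le-\mathbb E\log p(x_N)+\vartheta(k)-\vartheta(k+d)$. Since $K+2\le K+2d$,
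$$R_{D+k}(q)-L_{\rm vb}\le\frac12\log\frac{D+k}k+\frac1{6k}-\frac12\sum_{i=4}^{N+3}\frac d{k+id}.$$
The sum is at least $\log\frac{k+(N+4)d}{k+4d}\ge\log\frac{k+D}{k+4d}$, which proves the Markov bound.

**Upper bounds.** For each bound we may assume that the Rényi entropy in it is finite. For the corresponding $b>0$, let $g$ be the probability density proportional to $q^{b/(b+1)}$. On $\{q>0\}$,
$$q\,g^{-1/b}=e^{R_{2b}(q)/b}\,g.\tag{9}$$
Here and below, we set $r=1$ and $\tau=\infty$ outside $\{q>0\}$.

First take $b=D/2$, $r^D=\omega g$ and $\tau=r^{-2}$. Then $r^{Nd}=\omega g\tau^a$, so (6) holds. By (7) and (9),
$$L_N^*\le b\log\mathbb Er^{-2}+a\log\frac{2\pi e}d=R_D(q)-\log\omega+a\log\frac{\pi e}a=R_D(q)+\tfrac12\log(\pi d)+\varrho(a).$$

Next take $b=Na$. Choose a measurable map $\xi$ that sends $g$ to $\mathcal N(0,I)$. Put $\tau=\|\xi\|^2$ and $r^{Nd}=g/\varphi(\xi)$. The left side of (6) is $\mathbb E_g[\mathbf 1\{\|\xi\|^2\le t\}/\varphi(\xi)]=\omega t^a$, as required.

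To control $\mathbb E_q\tau$, we choose $\xi$ so that $\|\xi\|$ is ordered oppositely to $q$. Explicitly, rank points by decreasing $q$, break ties measurably within level sets of positive measure, and send the resulting uniform $g$-quantile to the corresponding $\chi_d^2$ quantile. This is possible because $g$ has no atoms, and it suffices because only $\|\xi\|$ enters the construction. Since $q/g$ is an increasing function of $q$, Chebyshev's association inequality gives
$$\mathbb E_q\tau=\mathbb E_g[(q/g)\tau]\le\mathbb E_g\tau=d.$$
By (9),
$$\mathbb E_qr^{-2}=e^{R_{Nd}(q)/b}\,\mathbb E_g\varphi(\xi)^{1/b}=e^{R_{Nd}(q)/b}(2\pi)^{-a/b}(1+1/b)^{-a}.$$
Hence (7) gives $L_N^*\le R_{Nd}(q)+a-ab\log(1+1/b)\le R_{Nd}(q)+1/(2N)$. ∎

### A.3 Proof of Theorem 2

**Upper bound for Analytic-DPM.** Change variables to $u=\log(1+P\gamma)\in[0,\Lambda]$, and set $w(u)=(\gamma+1/P)\,m(\gamma)$. A linear estimator gives $m(\gamma)\le P/(1+P\gamma)$, so $0\le w\le1$. Also $\mathcal I(s^{-2})=a\int_0^\Lambda w$.

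The prior term is at most $a\log(1+P\gamma_N)-\mathcal I(\gamma_N)$. For a schedule $0<u_1<\dots<u_N<u_{N+1}=\Lambda$, Lemma 5 therefore gives
$$\frac{\mathrm{KL}}a\le u_1+\sum_{i=1}^N\log\big(1+(e^{u_{i+1}-u_i}-1)w(u_i)\big)-\int_0^\Lambda w.$$
This is always at most $\Lambda$. Now put $\delta=\Lambda/N$ and $u_i=(i-1+\upsilon)\delta$ for $i\le N$, with $\upsilon$ uniform on $(0,1)$. Every gap is at most $\delta$, so the average of the right side is at most
$$\frac\delta2+\frac1\delta\int_0^\Lambda\psi_{w(u)}(\delta)\,du\le\frac\delta2+N\Psi(\delta).$$
Some offset does at least as well as the average. Thus
$$W^{\rm A}\le d\,\min\Big\{\Phi(N,\Lambda)+\frac\Lambda{4N},\ \frac\Lambda2\Big\}.\tag{10}$$
Each of the other families contains Analytic-DPM, so (10) bounds them too.

**Lower bound for learned forward processes.** Let $\Lambda>\log4$. For $0<w\le1/2$, take
$$q=(1-w)\,\mathcal N(0,s^2I)+w\,\mathcal N(0,I)\in\mathcal Q_s.$$
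Under the wide component, the mean of $\ell$ is at least $a\log(2\pi e)$. Under the narrow one, it is at most $a\log(2\pi es^2)+\log2$. The two means differ by at least $a(\Lambda-\log4)$.

Fix $\varepsilon\in(0,1)$, and put $k=\varepsilon Nd$ and $N'=(D+k+2)/d$. Apply Jensen's inequality within each component in (2). Since $\psi_w$ is increasing on $[0,\infty)$,
$$R_{D+k}(q)-h\ge aN'\psi_w\Big(\frac{\Lambda-\log4}{N'}\Big).$$
Choose the maximizing $w$. The Markov form of (3) has an error of at most $(2d+1/6)/k\le9/(4\varepsilon N)$, so
$$W^{\rm fwd}\ge d\,\Phi(N',\Lambda-\log4)-\frac9{4\varepsilon N},\qquad N\le N'\le(1+\varepsilon)N+3.\tag{11}$$
For general fixed-volume DPMs, the same bound holds with error $\frac12\log(1+2/\varepsilon)+1/(6\varepsilon)$.

**Comparison of the bounds.** The asymptotics of $\Psi$ show that $\Phi(N,\Lambda)\asymp\min(\Lambda^2/N,\Lambda)$, and that $x\mapsto\log\Psi(e^x)$ is uniformly continuous. Let $\Lambda\to\infty$.

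- If $N<\sqrt\Lambda$, then $\Phi(N,\Lambda)$ and $\Phi(N',\Lambda-\log4)$ are both $(1+o(1))\Lambda/2$.
- If $N\ge\sqrt\Lambda$, then $\Lambda/N=o(\Phi(N,\Lambda))$ and $1\le N'/N\le1+\varepsilon+o(1)$.

In both cases $1/N=o(\Phi(N,\Lambda))$. Letting $\varepsilon\to0$ afterwards, (10) and (11) prove (a). The same comparison gives $\Phi(N+1,\Lambda-\log2)\sim\Phi(N,\Lambda)$.

**Lower bound for learned covariances.** Put $\Lambda'=\Lambda-\log2$, let $w$ maximize $\psi_w(\Lambda'/(N+1))$, and set $c=w/(1-w)\le1$. Fix an integer $J\ge1$ and define, for $0\le j\le J$,
$$\eta=\Lambda'/J,\qquad g_j=2e^{j\eta},\qquad P_j=c/g_j,\qquad\rho=\log(1-w+we^\eta).$$
Note that $g_J=s^{-2}$ and $P_0\le1/2<P$.

Take a tree of depth $J$ with $M=\lceil e^{a\rho}\rceil$ children per internal node. Attach an independent $\mathcal N(0,(P_{j-1}-P_j)I)$ vector to each node at depth $j\ge1$. Choose a uniform path $v_0,\dots,v_J$ from the root, and let $U_j$ be the sum of its first $j$ vectors. Set $U=U_J+\sqrt{P_J}\,Z'$, with $Z'$ an independent standard Gaussian. Asymptotic notation below refers to $d\to\infty$.

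*Step 1: the unresolved layers look Gaussian.* Fix $j<J$ and let $y=y_{g_{j+1}}$. For $i\ge j$, write $\varphi_i=\mathcal N(y|U_i,(P_i+1/g_{j+1})I)$. For a given tree, let $\Delta_j$ be the KL from the law of $y$ given $v_j$ to $\varphi_j$, averaged over $v_j$.

That conditional density is an average over $M^{J-j}$ leaves. Condition on the chosen path, its vectors and $y$. A leaf whose path agrees with the chosen one exactly up to depth $i$ contributes $\varphi_i$ in expectation, and there are at most $M^{J-i}$ such leaves. Jensen's inequality gives
$$\mathbb E\Delta_j\le\mathbb E\log\sum_{i=j}^JM^{j-i}\frac{\varphi_i}{\varphi_j}\le\log(J+1)+\sum_{i=j}^J\mathbb E\Big(\log\frac{\varphi_i}{\varphi_j}-(i-j)a\rho\Big)_+.$$
Each $\log(\varphi_i/\varphi_j)$ is a sum of $d$ i.i.d. terms of finite variance. Its mean is
$$a\sum_{l=j+1}^i\log\frac{1+g_{j+1}P_{l-1}}{1+g_{j+1}P_l}\le a\sum_{l=j+1}^i\log\frac{1+g_lP_{l-1}}{1+g_lP_l}=(i-j)a\rho.$$
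So $\mathbb E\Delta_j=O(\sqrt d)$. Averaged over trees, $U\sim\mathcal N(0,P_0I)$, so $\|U\|^2/d\to P_0$ in $L^1$. By Markov's inequality, we can fix trees with $\sum_j\Delta_j=o(d)$ and $\mathbb E\|U\|^2=(P_0+o(1))d$. For large $d$, the resulting data belong to $\mathcal Q_s$.

*Step 2: the mutual information.* By data processing, the KL from the law of $y_{g_0}$ to $\mathcal N(0,(P_0+1/g_0)I)$ is at most $\Delta_0$. With the second moment of $U$, this gives $\mathcal I(g_0)=a\log(1+c)+o(d)$. Revealing the path gives $\mathcal I(g_J)\le J\log M+a\log(1+c)$. Hence
$$\mathcal I(g_J)-\mathcal I(g_0)\le aJ\rho+o(d).\tag{12}$$

*Step 3: the covariances.* Let $\tilde A_j=\operatorname{Cov}(U|y_{g_j},v_j)$. If $U-U_j$ were Gaussian with covariance $P_jI$, then $\tilde A_j$ would equal $(w/g_j)I$. This is exactly the case for $j=J$.

For $j<J$, the chain rule bounds by $\Delta_j$ the expected KL from $q(y_{g_{j+1}}|y_{g_j},v_j)$ to its Gaussian counterpart. Replacing a density by its moment-matched Gaussian cannot increase its KL to a Gaussian. So (8), applied given $v_j$, yields
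$$\tfrac12\,\mathbb E\sum_{l=1}^d(z_l-1-\log z_l)\le\Delta_j=o(d),\qquad z_l=\frac{1+(g_{j+1}-g_j)\alpha_l}{1+(g_{j+1}-g_j)w/g_j},$$
where $\alpha_l$ are the eigenvalues of $\tilde A_j$. The expected fraction of eigenvalues outside any fixed neighborhood of $w/g_j$ therefore tends to zero.

For $g_0\le\gamma<\gamma'\le g_J$, choose $j$ with $\gamma\le g_j\le e^\eta\gamma$. The law of total covariance gives $A_\gamma\succeq\mathbb E[\tilde A_j|y_\gamma]$. Since $\log\det$ is monotone and concave, uniformly in $\gamma$ and $\gamma'$,
$$\frac1d\,\mathbb E\log\det\big(I+(\gamma'-\gamma)A_\gamma\big)\ge\log\big(1+w(\gamma'/\gamma-1)\big)-\eta-o(1).\tag{13}$$

*Step 4: summation.* By Lemma 5, restricting a schedule to $[g_0,g_J]$ cannot increase its cost. At most $N+1$ intervals remain, and their logarithmic lengths $\delta_i$ sum to $\Lambda'$. By (12) and (13),
$$\frac{\mathrm{KL}}a\ge\sum_i\psi_w(\delta_i)+w\Lambda'-J\rho-(N+1)\eta-o(1).$$
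Since $\psi_w$ is convex and vanishes at zero, the sum is at least $(N+1)\Psi(\Lambda'/(N+1))$. Let $d\to\infty$ and then $J\to\infty$, so that $\eta\to0$ and $J\rho\to w\Lambda'$. This proves (b).

**Learning both.** Take $N=1$ and a measurable map $\xi$ sending $q$ to $\mathcal N(0,I)$. Put $\tau=\|\xi\|^2$ and $r^d=q/\varphi(\xi)$, so that (6) holds with equality. The second part of Lemma 4 bounds the infimum of $L_{\rm vb}$ by
$$-\mathbb E\log\frac q{\varphi(\xi)}+a\log(2\pi e)=h.$$
For larger $N$, append independent standard Gaussian latents at no cost. This proves (c). ∎

### A.4 Proof of Theorem 3

**Gaussian-like data.** Take $\tau=2(\ell-c)$ and the constant $r$ given by $r^{Nd}=(2\pi)^ae^{-c}$. Then $\tau\sim\chi^2_d$, and the left side of (6) is $\mathbb E[(2\pi)^ae^{\tau/2};\tau\le t]=\omega t^a$. By (7), $L_N^*\le c+a=h$.

**Other data.** Write $\chi_f(t)=\int f^{1-it}$, so that $\chi_q$ is the characteristic function of $\ell$. The map $u\mapsto u^{1-it}$ is $\sqrt{1+t^2}$-Lipschitz on $[0,\infty)$. By Pinsker's inequality, any two densities satisfy
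$$|\chi_f(t)-\chi_g(t)|\le\sqrt{2(1+t^2)\,\mathrm{KL}(f\|g)}.\tag{14}$$

The KL of a Markov model is the sum of $\mathrm{KL}(q_N\|p(x_N))$ and the $N$ terms
$$\mathrm{KL}\big(q_{n-1}(x_{n-1})\,q(x_n|x_{n-1})\ \big\|\ q_n(x_n)\,p(x_{n-1}|x_n)\big).$$
Apply (14) and Lemma 2 to each term, and then use the triangle and Cauchy–Schwarz inequalities. For some real $c$ depending on the model,
$$H(c):=\sup_t\frac{|\chi_q(t)-e^{itc}(1-it)^{-a}|}{(1+t^2)^{(a+1)/2}}\le\sqrt{2(N+1)\,\mathrm{KL}}.$$
The function $(1-it)^{-a}$ is the characteristic function of $\|Z\|^2/2$. If $q$ is not Gaussian-like, then $H(c)>0$ for every $c$. The function $H$ is lower semicontinuous, and the choice $t=\pi/c$ shows that $\liminf_{|c|\to\infty}H(c)\ge2$. Hence $c_q=\frac12(\inf H)^2$ is positive, and $\mathrm{KL}\ge c_q/(N+1)$.

**The constants.** By Lemma 1, $\mathbb Ee^{\theta\ell}<\infty$ for small $\theta>0$. If $V<\infty$, expanding (2) gives $R_K(q)-h=(V+o(1))/K$ as $K\to\infty$. The second bound in (4) then gives $\limsup NG_N\le V/d+1/2$.

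The Markov form of (3), with $k=\varepsilon Nd$, gives
$$\liminf_{N\to\infty}NG_N\ge\frac{V/d}{1+\varepsilon}-\frac9{4\varepsilon}\qquad\text{for every }\varepsilon>0.$$
The supremum of the right side over $\varepsilon$ is $(\sqrt{V/d}-3/2)_+^2$. ∎
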